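# A Sharp Threshold for the Duration of Poisson Denial-of-Service Attacks in Emulation-Based Decentralized Networked Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how long Poisson denial-of-service attacks may last before a nonlinear loop, closed over several independent networks, can no longer be guaranteed stable. The setting is emulation. The controller is fixed, each network carries its signal in one packet to a zero-order hold, and the loop is known only through an $\mathcal L_2$-gain $\gamma$ and an error growth rate $L$. Attacks arrive at a known rate $\lambda$ and have independent durations $T$ with any known distribution. Let $\eta_*$ be the supremum of the numbers $\eta\ge0$ such that
$$\lambda\int_0^\infty e^{\eta t}\,\mathbb P(T>t)\,e^{-\lambda E[\min\{T,t\}]}\,dt\le1 .$$
If $2(\gamma+L)<\eta_*$, an explicit decentralized, Zeno-free event-triggered strategy with acknowledgements makes every such loop uniformly globally asymptotically stable in probability. This holds for any number of networks and all sufficiently small stochastic delays. If $2(\gamma+L)>\eta_*$, the class contains a time-invariant loop that no transmission strategy stabilizes. For attacks of constant duration, the threshold is $T=\ln(2(\gamma+L)/\lambda)/(2(\gamma+L)-\lambda)$.

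Two further results concern networks without delays. We obtain the exact threshold for each fixed slot length, with time-varying loops admitted. We also show that, for constant durations above a bound independent of $\lambda$, strategies with a given maximum transmission interval fail on this class at every attack rate. The stabilizing strategy avoids this by withholding packets at random.

**Index Terms.** Denial-of-service attack, Poisson process, event-triggered strategy, stochastic network delay, fundamental limitation.

## I. Introduction

In the emulation approach to networked control, a controller is designed without the network, and transmissions are then scheduled so that its stability properties survive [3]–[5]. The schedule relies on two constants: the $\mathcal L_2$-gain $\gamma$ from the network-induced error, and the growth rate $L$ of that error.

Zhang, Jin and Su [1], [2] applied this approach to denial-of-service (DoS) attacks that arrive as a Poisson process. In [1] they treat several asynchronous networks with stochastic delays. Their attacks are pulses of negligible length, which seldom meet a packet. They close [1] by asking what attack duration is acceptable. This paper answers that question.

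For attacks of positive duration, sufficient stability conditions are known under deterministic budgets [6], [7] and under stochastic models [8], [9]. Sufficient conditions are also known for nonlinear loops with random transmission times or losses [10]–[12]. For a given linear loop with given renewal links, [13] provides an exact mean-square test. To our knowledge, no earlier result identifies the Poisson attacks that the best transmission strategy can withstand under the emulation assumptions.

The first contribution is this threshold (Theorem 3). For one-packet networks, stability can be guaranteed when $2(\gamma+L)<\eta_*$ on every network, and cannot be guaranteed when $2(\gamma+L)>\eta_*$ on some network. The negative statement covers centralized strategies that know all future attacks. When the number of networks is unrestricted, it persists however fast the nominal loop converges to its equilibrium set (Theorem 2). So no bound on the fraction of jammed time can work for all network counts and duration distributions.

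The second contribution is a strategy that attains the threshold. Each sensor uses its own acknowledgements and the attack distribution to withhold packets, so that its requests are lost independently, with a constant probability that can be as low as an explicit number $q_*$. This gives stability conditions that include medium access protocols and stochastic delays (Theorem 1). For one-packet networks without delays, the largest admissible slot length is exactly the bound of [4] with the protocol constant replaced by $\sqrt{q_*}$ (Theorem 4).

The third contribution is that transmitting as often as possible can be harmful (Theorem 5). If packets are always sent promptly, a missing update reveals an attack, and a nonlinear loop can then spend its energy exactly when it cannot be corrected. Random withholding removes this information.

Several ideas are borrowed. Liggett and Steif [14] showed that, for a class of positively correlated binary sequences, the probability of long runs of zeros determines which independent sequences are dominated. Our withholding rule is a causal counterpart that sees only acknowledgements, and its construction is in the spirit of Rost's embedding [15]. Randomized transmissions are used in [16] to hide the schedule from the attacker, whereas here they hide the attacks from the loop. The Lyapunov function follows [4], [5], [7], and some of the counterexamples use small proportional stakes as in [18]. No result of [1] is used in the proofs.

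Section II describes the networks, the attacks and the strategy. Section III proves the stability and instability results. Section IV gives examples, and Section V concludes.

## II. Preliminaries

### A. Notations

The Euclidean norm is $|\cdot|$, and $|x|_{\mathcal E}$ is the distance from $x$ to a closed set $\mathcal E$. The indicator of an event $B$ is $\mathbf 1_B$. The class $\mathcal K_\infty$ has its usual meaning. A function $\varrho$ on $[0,\infty)$ is positive definite if it is continuous, zero at zero and positive elsewhere. We drop the network index $i$ when a single network is discussed.

### B. Networked Control Configuration

The plant and the controller together form the loop
$$\dot x=f(t,x,e),\qquad e=(e_1,\dots,e_N),\qquad e_i=\hat y_i-y_i. \tag{1}$$
Here $y_i$ is the subvector of $x$ sent over network $i$, and $\hat y_i$ is its copy at the controller, which is constant between updates. The function $f$ is piecewise continuous in $t$ and locally Lipschitz in $(x,e)$, and solutions have no finite escape times. The target is a closed set $\mathcal E$.

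**Assumption 1.** Network $i$ can transmit at the slots $t^i_n=t^i_0+nh_i$, $n\ge1$, where $t^i_0\in(-h_i,0]$. The slots have i.i.d. delays $\tau^i_n$ with distribution $\mu_i$ on $[0,\tau^i_{mad}]$, where $\tau^i_{mad}<h_i$. Before the next slot, the sensor learns whether and when its packet arrived.

A *slotted strategy* is any rule for choosing the slots in which to transmit. It is Zeno-free by construction. A *general strategy* is not bound by Assumption 1. It may transmit at any locally finite set of instants, with any nonnegative delays. In the negative results, strategies of both kinds may be centralized, randomized and aware of the future.

### C. Poisson DoS Attack

**Assumption 2.** Attacks on network $i$ start at the points of a Poisson process on $(0,\infty)$ with rate $\lambda_i>0$. Their durations are i.i.d. copies of a finite random variable $T_i\ge0$. An attack with start $a$ and duration $T$ jams $[a,a+T]$, and attacks may overlap. A packet is lost exactly when the closed interval from its transmission to its arrival meets an attack. All attack processes, durations and slot delays are independent.

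The pulsing attacks of [1] correspond to $T=0$. Define
$$g(t)=e^{-\lambda E[\min\{T,t\}]},\qquad \psi(t)=\lambda\,\mathbb P(T>t)\,g(t),$$
$$\Lambda(\eta)=\int_0^\infty e^{\eta t}\psi(t)\,dt,\qquad \eta_*=\sup\{\eta\ge0:\Lambda(\eta)\le1\}. \tag{2}$$
The number $g(t)$ is the probability that no attack started during an interval of length $t$ is active at its end, and $\psi=-g'$ almost everywhere.

Call slot $n$ *clear* if $[t_n,t_n+\tau_n]$ meets no attack. Put $\alpha=E[e^{-\lambda\tau}]$ and $\tilde\mu(d\tau)=\alpha^{-1}e^{-\lambda\tau}\mu(d\tau)$. A slot is clear exactly when no earlier attack is active at $t_n$ and no attack starts in $[t_n,t_n+\tau_n]$. The second event and $\tau_n$ are jointly independent of everything before $t_n$. This gives two facts.

- **(F1)** Suppose that no attack is active at a stopping time $\sigma<t_n$. Given the past up to $\sigma$, slot $n$ is clear with probability $\alpha g(t_n-\sigma)$.
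- **(F2)** Given that slot $n$ is clear, and given any event determined before $t_n$, its delay has distribution $\tilde\mu$. Hence the clear slots form a renewal sequence, and slot $n+j$ is then clear with probability
$$u_j=E[e^{-\lambda\tau}g(jh-\tau)],\qquad j\ge1.$$

With $u_0=1$, the sequence $u_j$ is nonincreasing and tends to $u_\infty=\alpha g(\infty)$. Set
$$d_j=u_{j-1}-u_j,\qquad \Phi(q)=\sum_{j\ge1}d_jq^{-j},\qquad q_*=\inf\{q\in(0,1]:\Phi(q)\le1\}. \tag{3}$$
If $q_*>0$, then $\Phi(q_*)\le1$ by monotone convergence. Let $S_n$ be the probability that none of the $n$ slots after a clear slot is clear, with $S_0=1$.

**Proposition 1.** Let Assumption 2 hold.

(a) $\limsup_n S_n^{1/n}\ge q_*$.

(b) Let $\eta>\eta_*$ for general strategies, or $\eta>-h^{-1}\ln q_*$ for slotted strategies. There is $c>0$ such that the following holds for arbitrarily large $\ell$, with $\Pi=\ell+2c$. There are independent events $B_0,B_1,\dots$, determined by the attacks and delays of the network, such that $\mathbb P(B_m)\ge e^{-\eta\ell}$ and no update is possible in $[m\Pi+c,\;m\Pi+c+\ell]$ on $B_m$.

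**Proof.** (a) Decomposing according to the last clear slot gives $\sum_{j=0}^nu_jS_{n-j}=1$. Subtracting the same identity for $n-1$ gives $S_n=\sum_{j=1}^nd_jS_{n-j}$. Hence $\sum_nS_nq^{-n}=\sum_{k\ge0}\Phi(q)^k$, which is infinite for $0<q<q_*$.

(b) For slotted strategies take $c=2h$ and $\ell=(n-1)h$. Let $t_k$ be the first slot after $m\Pi$. Let $B_m$ be the event that each of the slots $k+1,\dots,k+n$ is hit by an attack started after $t_k$. These events depend on disjoint time windows and have probability at least $S_n$. The claim follows from (a).

For general strategies, let $S(t)$ be the probability that an uninterrupted jammed period lasts longer than $t$. This is the busy period of an $M/G/\infty$ queue, and the next identity is classical [17]. Decomposing according to the start of the current period gives
$$1-g(t)=\lambda\int_0^tg(a)S(t-a)\,da .$$
Taking Laplace transforms yields $\lambda\hat S=\hat\psi/(1-\hat\psi)$, so $\lambda S=\sum_{k\ge1}\psi^{*k}$ almost everywhere. Thus $\int_0^\infty e^{\eta't}S(t)\,dt=\infty$ for $\eta_*<\eta'<\eta$, and $e^{\eta t}S(t)$ is unbounded.

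Take $c=1$ and consider only attacks started after $m\Pi$. Let $B_m$ be the event that the first of them starts within one time unit and opens a jammed period longer than $\ell+1$. These events are independent and have probability $(1-e^{-\lambda})S(\ell+1)$. ∎

### D. Triggered Strategy

The strategy has two stages. An event trigger decides whether a slot is *requested*. A withholding rule then decides whether a requested packet is sent.

*Event trigger.* Sensor $i$ keeps a variable $\chi_i\ge0$ with $\dot\chi_i=\tilde\varrho_i(y_i)-\chi_i$. At each of its slots it tests
$$\chi_i\ \ge\ \big(\phi_{0,i}(0)-\phi_{0,i}(h_i)\big)W_i^2, \tag{4}$$
where $\tilde\varrho_i\ge0$, $\phi_{0,i}$ and $W_i$ are specified in Section III-A. If (4) holds, the sensor subtracts the right-hand side from $\chi_i$ and stays silent. Otherwise it requests the slot.

*Withholding rule.* Fix $q\in(0,1)$ with $\Phi(q)\le1$, and put $p=1-q$. Let $\sigma$ be the latest update instant, with $\sigma=0$ initially. Let $n_1<\dots<n_m$ be the slots requested since $\sigma$, the current one being $n_m$. Using an independent coin, the sensor transmits with probability
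$$\frac{pq^{m-1}}{D_m},\qquad D_m=\alpha g(t_{n_m}-\sigma)-\sum_{k=1}^{m-1}pq^{k-1}u_{n_m-n_k}. \tag{5}$$

The *outcome* of a slot is its delay if a packet is delivered, and $\varnothing$ otherwise. We order the slots of all networks chronologically, breaking ties by the network index.

**Proposition 2.** Let Assumptions 1 and 2 hold. Then $D_m\ge pq^{m-1}$, so (5) is a probability. Suppose that each request is a measurable function of the outcomes of earlier slots. Then, given those outcomes, a requested slot of network $i$ delivers a packet with probability exactly $1-q_i$.

**Proof.** *Step 1: feasibility.* Since $n_m-n_k\ge m-k$, we have $u_{n_m-n_k}\le u_\infty+\sum_{j>m-k}d_j$. Also $\sum_jd_j=1-u_\infty$. Therefore
$$\begin{aligned}
\sum_{k=1}^{m}pq^{k-1}u_{n_m-n_k}
&\le u_\infty(1-q^m)+\sum_{j\ge1}d_j\big(q^{\max\{m-j,0\}}-q^m\big)\\
&\le u_\infty+q^m\big(\Phi(q)-1\big)\ \le\ \alpha g(t_{n_m}-\sigma).
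\end{aligned}$$
The term $k=m$ on the left equals $pq^{m-1}$, so $D_m\ge pq^{m-1}$.

*Step 2: requests fixed in advance.* No attack is active at $\sigma$. Condition on the past up to $\sigma$. We show by induction that the first delivery after $\sigma$ occurs at request $m$ with probability $pq^{m-1}$, and that its delay then has distribution $\tilde\mu$.

By (F1), slot $n_m$ is clear with probability $\alpha g(t_{n_m}-\sigma)$. By (F2) and the induction hypothesis, the probability that it is clear and that the first delivery occurred at request $k<m$ is $pq^{k-1}u_{n_m-n_k}$. So $D_m$ is the probability that slot $n_m$ is clear and nothing has been delivered yet. Multiplying by the probability in (5) gives $pq^{m-1}$, and (F2) gives the distribution of the delay.

The argument restarts at each update. Hence the outcomes of the requested slots are i.i.d. with distribution $q\delta_\varnothing+p\tilde\mu$. Different networks are independent.

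*Step 3: adaptive requests.* Fix a request pattern $\mathbf c$ for the first $j$ slots, with slot $j$ requested. Let $O_1^{\mathbf c},\dots,O_j^{\mathbf c}$ be the outcomes that this fixed pattern produces from the same attacks, delays and coins. By induction over the slots, the actual pattern equals $\mathbf c$ exactly when the request rule returns $\mathbf c$ on $O_1^{\mathbf c},\dots,O_{j-1}^{\mathbf c}$. In that case the actual outcomes are the $O^{\mathbf c}_k$. By Step 2, $O^{\mathbf c}_j$ is independent of its predecessors. Summing over $\mathbf c$ proves the claim. ∎

## III. Mathematical Formulation

We use the hybrid variables of [1], [5]. The integer $k_i$ counts successful transmissions, and $s_i$ stores the pending correction of $e_i$. The variable $l_i$ equals $1$ while a packet that will be delivered is in flight, and $0$ otherwise. With a protocol map $\pi_i$, a successful transmission and the subsequent update act by
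$$(k_i,0,e_i,0)\mapsto(k_i+1,1,e_i,\pi_i(k_i,e_i)-e_i),\qquad (k_i,1,e_i,s_i)\mapsto(k_i,0,e_i+s_i,0).$$
Lost and withheld packets leave these variables unchanged. Initially $l=0$ and $s=0$. A *one-packet* network has $\pi_i=0$.

Put $\xi=|x|_{\mathcal E}+|(e,s)|+|\chi|$. The next definition is that of [19], written in ordinary time.

**Definition 1.** The system is *uniformly globally asymptotically stable in probability* (UGASp) if the following hold.

(a) For all $\varepsilon,\rho>0$ there is $\delta>0$, and for all $\delta,\rho>0$ there is $\varepsilon>0$, such that $\xi(0)\le\delta$ implies $\mathbb P(\sup_t\xi(t)\le\varepsilon)\ge1-\rho$.

(b) For all $\delta,\varepsilon,\rho>0$ there is $t^*$ such that $\xi(0)\le\delta$ implies $\mathbb P(\sup_{t\ge t^*}\xi(t)\le\varepsilon)\ge1-\rho$.

A loop is *unstabilizable* by a family of strategies if, from some initial state, $|x(t)|_{\mathcal E}\to\infty$ with positive probability under every strategy in the family.

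### A. Constraints

The next assumption follows [5] and [1, Assumption 4].

**Assumption 3.** There are locally Lipschitz functions $V(x)$ and $W_i(k_i,l_i,e_i,s_i)$, bounded above and below by $\mathcal K_\infty$ functions of $|x|_{\mathcal E}$ and $|(e_i,s_i)|$, respectively. There are also functions $H_i(t,x,e,l)\ge0$, continuous functions $\tilde\varrho_i\ge0$, a positive definite $\varrho$, and constants $\kappa_i\in[0,1)$, $L_{l,i}\ge0$, $\gamma_{l,i}>0$, such that:

1. $W_i^+\le\kappa_iW_i$ at successful transmissions, and $W_i^+\le W_i$ at updates.
2. Almost everywhere along flows, $\dot W_i\le L_{l_i,i}W_i+H_i$.
3. Almost everywhere along flows,
$$\dot V\le-\varrho\big(|x|_{\mathcal E}+|(e,s)|\big)+\sum_i\big(\gamma_{l_i,i}^2W_i^2-H_i^2-\tilde\varrho_i(y_i)\big).$$

**Condition 1.** For each network, the equations $\dot\phi_l=-(\phi_l^2+2L_l\phi_l+\gamma_l^2)$ have positive solutions $\phi_0$ on $[0,h]$ and $\phi_1$ on $[0,\tau_{mad}]$ such that $\phi_1\ge\phi_0$ on $[0,\tau_{mad}]$ and
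$$\phi_0(h)\ \ge\ q\,\phi_0(0)+(1-q)\kappa^2\phi_1(0). \tag{6}$$

In a one-packet network without delays, a successful transmission resets $e_i$ to zero at once. There one may take $W_i=|e_i|$ and $\kappa=0$, and omit everything that concerns $l=1$.

The thresholds refer to the following class.

**Definition 2.** Let $\gamma>0$, $L\ge0$ and $\beta=\gamma+L$. The class $\mathcal P(\gamma,L)$ consists of the loops (1) with one-packet networks for which there are $V$, $H_i(t,x,e)$ and $\varrho$ as above such that, along flows,
$$|\dot y_i|\le L|e_i|+H_i,\qquad \dot V\le-\varrho(|x|_{\mathcal E}+|e|)+\gamma^2|e|^2-\sum_iH_i^2. \tag{7}$$

**Lemma 1.** Let $0<\kappa<1/\sqrt2$. There is $h_0=h_0(\kappa,\gamma,L)>0$ with the following property. If each network satisfies $h\le h_0$ and
$$(1-q)(1-2\kappa^2)\ge2\beta h, \tag{8}$$
then every loop in $\mathcal P(\gamma,L)$ satisfies Assumption 3 and Condition 1, with $W_i$, $\phi_{l,i}$ and $\tilde\varrho_i=0$ independent of the loop.

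**Proof.** As in [5], take $W=|e_i|$ for $l=0$ and $W=\max\{\kappa|e_i|,|e_i+s_i|\}$ for $l=1$. Item 1 is immediate. Items 2 and 3 hold with $L_0=L$, $\gamma_0=\gamma$, $L_1=L/\kappa$ and $\gamma_1=2\gamma/\kappa$. The factor $2$ leaves a surplus that is positive definite in $s$.

Let $\phi_0(0)=\gamma$ and $\phi_1(0)=2\gamma$. For small $h$ we have $\phi_1\ge\gamma\ge\phi_0>0$ on $[0,h]$, and $\phi_0(h)\ge\gamma(1-2\beta h)$. So (8) implies (6). ∎

### B. Stability Guarantee

**Theorem 1.** Let Assumptions 1–3 and Condition 1 hold, with $q_i\in(0,1)$ and $\Phi_i(q_i)\le1$ for each $i$. Then the strategy (4), (5) renders the system UGASp.

**Proof.** Let $\tau_e^i$ be the time since the latest of the instants $t^i_0,t^i_1,\dots$, and define
$$U=V+\sum_i\big(\phi_{l_i,i}(\tau_e^i)W_i^2+\chi_i\big).$$
This function is bounded above and below by $\mathcal K_\infty$ functions of $\xi$.

Along flows, the inequality $2\phi WH\le\phi^2W^2+H^2$ gives $\frac d{dt}(\phi_lW^2)\le H^2-\gamma_l^2W^2$. Hence
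$$\dot U\le-\Omega,\qquad \Omega=\varrho\big(|x|_{\mathcal E}+|(e,s)|\big)+\sum_i\chi_i .$$
An update does not increase $U$, because $\phi_1\ge\phi_0$. A slot that is not requested leaves $U$ unchanged, by the subtraction prescribed after (4).

The state just before a slot is a function of earlier outcomes, so Proposition 2 applies. At a requested slot, the term $\phi_0(h)W^2$ becomes $\phi_0(0)W^2$ with conditional probability $q$. Otherwise it becomes at most $\kappa^2\phi_1(0)W^2$. By (6), $U$ does not increase in conditional mean.

Each slot multiplies $U$ by a bounded factor, so $U$ is bounded on bounded time intervals. Thus $U(t)+\int_0^t\Omega$ is a nonnegative right-continuous supermartingale for the filtration generated by the outcomes of the slots up to time $t$, and so is $U$. The maximal inequality $\mathbb P(\sup U\ge A)\le U(0)/A$ proves Definition 1(a).

For $0<a<A$ there is $m>0$ such that $\Omega\ge m$ whenever $a\le U\le A$. The exit time of $U$ from $[a,A]$ therefore has mean at most $U(0)/m$. Applying the maximal inequality again at that time gives
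$$\mathbb P\Big(\sup_{t\ge t^*}U(t)\ge\varepsilon\Big)\le\frac{U(0)}A+\frac a\varepsilon+\frac{U(0)}{mt^*}.$$
Choosing $A$, $a$ and then $t^*$ proves Definition 1(b). ∎

### C. Unstabilizable Loops

The first construction stores energy in a scalar $r$. The loop gains energy from the error and spends it to move $y$.

**Lemma 2.** Let $0<\gamma''<\gamma$ and $\rho>0$. Let $w,v\ge0$ be functions of $(t,r,e)$, defined for $r\ge1$ and as regular as $f$, with $w\le\min\{|e|,\sqrt r\}$ and $v\le C\sqrt r$. Then $\mathcal P(\gamma,L)$ contains a loop with $N=1$, state $(y,r)\in\mathbb R^2$ and $\mathcal E=\{0\}$ that, for $r\ge2$, obeys
$$\dot y=Lw+v,\qquad \dot r=-\rho r+\gamma''^2e^2-v^2. \tag{9}$$

**Proof.** Let $\theta(r)$ be $0$ for $r\le1$, $1$ for $r\ge2$, and affine in between. Define
$$\dot y=\theta(Lw+v)-\epsilon(1-\theta)\tanh y,\qquad \dot r=-\rho r+\gamma''^2e^2-\theta^2v^2 .$$
Take $V=|r|+2\epsilon\ln\cosh y$ and $H=\theta v+\epsilon|\tanh y|$. Then $|\dot y|\le L|e|+H$.

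For $r\le1$, the quantity $\dot V+H^2-\gamma''^2e^2$ is at most $-\rho|r|-\epsilon^2\tanh^2y$. For $r>1$ it is at most $-\rho r+2\epsilon(L+2C)\sqrt r+\epsilon^2$. For small $\epsilon$, both bounds are at most $-\frac\rho2|r|-\epsilon^2\tanh^2y$. Since $\gamma''<\gamma$, (7) follows. Finally, $1+|r|+y^2+e^2$ grows at most exponentially along flows, which excludes finite escape. ∎

We use three observations about this loop.

First, further networks can be added with dynamics $\dot y_i=-y_i$, by taking $H_i=|y_i|$ and adding $y_i^2$ to $V$.

Second, start from $e(0)=0$. While $r\ge2$, the signal $y$ is nondecreasing and $\hat y$ is one of its earlier values. So $\frac d{dt}|e|=\dot y$ between updates.

Third, suppose that $\ln r(t)-\ln r(0)\ge X(t)$ for as long as $r\ge2$. Suppose also that $X$ depends neither on the strategy nor on $r(0)$, is locally bounded, and tends to infinity almost surely. Then $\inf X$ is finite. So $r\to\infty$ with a probability that tends to one as $r(0)\to\infty$, and the loop is unstabilizable.

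**Lemma 3.** Let $0<\gamma'<\gamma$ and $\nu=L+\gamma'$. There are $c_0,C_0>0$, depending only on $\gamma$ and $\gamma'$, with the following property. Let $\varsigma:[0,\infty)\to(0,1]$ be nondecreasing and Lipschitz, and let $Z>0$. For all small $b>0$ there is a time-invariant loop of the form in Lemma 2 for which $z=|e|/(b\sqrt r)$ satisfies, from $e(0)=0$ and while $r\ge2$,
$$\tfrac d{dt}\ln r\ge b^2\big(c_0z^2-C_0\varsigma(z)^2\big), \tag{10}$$
and, between updates,
$$\dot z\le\beta z+\varsigma(z),\qquad \dot z\ge\nu z+\tfrac12\varsigma(z)\ \text{ whenever } z\le Z. \tag{11}$$

**Proof.** Take $\gamma''=(\gamma+\gamma')/2$, $w=\min\{|e|,\sqrt r\}$, $v=\gamma'w+b\sqrt r\,\varsigma(z)$ and $\rho=b^2\varsigma(0)^2$. Then
$$b^2\big(\gamma''^2z^2-(\gamma'z+\varsigma)^2-\varsigma^2\big)\le\tfrac d{dt}\ln r\le b^2\gamma^2z^2 .$$
Young's inequality gives (10). Between updates,
$$\dot z=\nu\min\{z,1/b\}+\varsigma(z)-\tfrac z2\,\tfrac d{dt}\ln r .$$
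So (11) holds once $C_0b^2\le\gamma-\gamma'$, $bZ\le1$ and $b^2\gamma^2Z^3\le\varsigma(0)$. ∎

**Theorem 2.** Let Assumption 2 hold, with the same parameters on all networks. Put $\bar\eta=\eta_*$ for general strategies and $\bar\eta=-h^{-1}\ln q_*$ for slotted strategies. Suppose that $2\beta>\bar\eta$.

(a) The class $\mathcal P(\gamma,L)$ contains an unstabilizable time-invariant loop with $N=1$ and $\mathcal E=\{0\}$.

(b) For every $\rho>0$ and all large $N$, it contains a globally Lipschitz time-invariant loop, with a subspace $\mathcal E$ of equilibria, such that $\dot V\le-\rho V$ when $e=0$. Under every strategy, this loop diverges exponentially, almost surely, from initial states arbitrarily close to $\mathcal E$.

**Proof.** Choose $\eta$ and $\gamma'\in(0,\gamma)$ with $\bar\eta<\eta<2(L+\gamma')$. Let $\ell$, $\Pi$ and $B_m$ be as in Proposition 1(b).

(a) Apply Lemma 3 with $\varsigma\equiv1$ and $Z=(e^{\nu(\ell-1)}-1)/(2\nu)$. On $B_m$, (11) gives $z\ge Z$ during the last time unit of the interval without updates. By (10), $\ln r$ increases over $[m\Pi,(m+1)\Pi]$ by at least
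$$b^2\big(c_0Z^2\mathbf 1_{B_m}-C_0\Pi\big).$$
These variables are independent and bounded. Since $2\nu>\eta$, their means have a positive lower bound for a suitably large $\ell$. The strong law of large numbers and the third observation above prove (a).

(b) Let $\epsilon=(\gamma-\gamma')/2$ and $\mathcal E=\{v=0\}$, and consider
$$\dot y_i=L|e_i|+v_i,\qquad \dot v_i=\omega\big(-v_i+\gamma'|e_i|+\epsilon|e|/\sqrt N\big).$$
Take $H_i=|v_i|$ and $V=a|v|^2/\omega$, where $1<a<\gamma^2/(\gamma'+\epsilon)^2$. Then $\dot V\le-a|v|^2+a(\gamma'+\epsilon)^2|e|^2$, so (7) holds.

Let $\nu_\omega$ be the positive root of $(\nu_\omega-L)(\nu_\omega+\omega)=\omega\gamma'$. It tends to $L+\gamma'$ as $\omega\to\infty$. Fix $\omega\ge\rho$ with $2\nu_\omega>\eta$.

Start from $e(0)=0$ and $v_i(0)=r(0)/\sqrt N>0$, and let $\dot r=\omega(\epsilon|e|-r)$. By comparison, $v_i\ge r/\sqrt N>0$, so each $y_i$ increases. Between updates of network $i$ we therefore have, componentwise,
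$$\frac d{dt}\begin{pmatrix}|e_i|\\ v_i\end{pmatrix}\ge\begin{pmatrix}L&1\\ \omega\gamma'&-\omega\end{pmatrix}\begin{pmatrix}|e_i|\\ v_i\end{pmatrix}.$$
The matrix has positive off-diagonal entries and largest eigenvalue $\nu_\omega$. So if $B_m$ occurs for network $i$, then $|e_i|\ge c_1e^{\nu_\omega\ell}r(m\Pi)/\sqrt N$ during the last time unit of the interval without updates.

Let $G_m$ be the event that $B_m$ occurs for at least $\frac12Ne^{-\eta\ell}$ networks. On $G_m$, integrating the equation for $r$ gives
$$r((m+1)\Pi)\ge c_2\,e^{(\nu_\omega-\eta/2)\ell}\,r(m\Pi),$$
where $c_1,c_2>0$ do not depend on $\ell$ or $N$. Fix $\ell$ so that this factor is at least $2$.

Outside $G_m$, the factor is still at least $e^{-\omega\Pi}$. The events $G_m$ are independent, and $\mathbb P(G_m)\to1$ uniformly in $m$ as $N\to\infty$. For large $N$, the strong law gives $\liminf t^{-1}\ln r(t)>0$ almost surely. Since $|x|_{\mathcal E}=|v|\ge r$, (b) follows. ∎

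### D. Exact Thresholds

**Theorem 3.** Let $N\ge1$ and let Assumption 2 hold.

(a) If $2(\gamma+L)<\min_i\eta^i_*$, there is $h_1>0$ with the following property. Under Assumption 1 with all $h_i\le h_1$ and arbitrary $\mu_i$, one strategy of the form (4), (5) renders every loop in $\mathcal P(\gamma,L)$ UGASp. If the networks share one attack distribution, $h_1$ does not depend on $N$.

(b) If $2(\gamma+L)>\min_i\eta^i_*$, then $\mathcal P(\gamma,L)$ contains a time-invariant loop with $\mathcal E=\{0\}$ that is unstabilizable by general strategies.

**Proof.** (a) We treat each network separately. Choose $\eta\in(2\beta,\eta_*)$. Then $\Lambda(\eta)<1$, because $\Lambda$ is either zero or strictly increasing where it is finite. Put $q=e^{-\eta h}$.

Since $g(t)\ge e^{-\lambda t}$, we have $d_1\le\lambda h$. For $j\ge2$,
$$d_j\le E\int_{(j-1)h-\tau}^{jh-\tau}\psi(t)\,dt,$$
and $jh\le t+2h$ on the interval of integration. Hence
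$$\Phi(q)\le\lambda he^{\eta h}+e^{2\eta h}\Lambda(\eta),$$
which is below $1$ for small $h$, uniformly in $\mu$.

Choose $\kappa>0$ with $\eta(1-2\kappa^2)>2\beta$. Then (8) holds for small $h$. Lemma 1 and Theorem 1 prove (a).

(b) Place the loop of Theorem 2(a) on a network that attains the minimum, and add the other networks as described after Lemma 2. ∎

For a prescribed slot length, define
$$\mathcal T(\gamma,L,q)=\int_{\gamma\sqrt q}^{\gamma/\sqrt q}\frac{d\phi}{\phi^2+2L\phi+\gamma^2}.$$
This is the transmission interval bound of [4] with protocol constant $\sqrt q$.

**Theorem 4.** Let Assumptions 1 and 2 hold, with zero delays and $\mathbb P(T_i>0)>0$. If
$$h_i\le\mathcal T(\gamma,L,q^i_*)\quad\text{for all } i, \tag{12}$$
then (4), (5) with $q_i=q_*^i$ renders every loop in $\mathcal P(\gamma,L)$ UGASp. If (12) fails, the class contains a time-periodic loop with $\mathcal E=\{0\}$ that is unstabilizable by slotted strategies.

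**Proof.** We have $q_*\ge d_1>0$, and (12) forces $q_*<1$. Starting from $\phi_0(0)=\gamma/\sqrt{q_*}$, (12) gives $\phi_0(h)\ge\gamma\sqrt{q_*}=q_*\phi_0(0)$. So Theorem 1 applies with $\kappa=0$.

Now let (12) fail for some network. By continuity, there are $0<\gamma'<\gamma''<\gamma$ and $q\in(0,q_*)$ with $h':=\mathcal T(\gamma',L,q)\le h$.

*Step 1: amplification without loss of energy.* Put $Q(\phi)=\phi^2+2L\phi+\gamma'^2$. Let $K$ solve $\dot K=-Q(K)$ on $[0,h']$, from $\gamma'/\sqrt q$ to $\gamma'\sqrt q$, and set $K=0$ on $(h',h]$.

Let $\dot\zeta=(L+K)\zeta$. On $[0,h']$, the product $Q(K)\zeta^2$ is constant, and $\frac d{dt}(K\zeta^2)=(K^2-\gamma'^2)\zeta^2$. Since $Q(K(h'))=qQ(K(0))$, we get $\zeta(h')^2=\zeta(0)^2/q$. So $K\zeta^2$ takes equal values at $0$ and $h'$. Therefore
$$\zeta(h)^2\ge\zeta(0)^2/q,\qquad \int_0^h(\gamma''^2-K^2)\zeta^2\,dt\ge(\gamma''^2-\gamma'^2)h\,\zeta(0)^2. \tag{13}$$

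*Step 2: the loop.* In Lemma 2, repeat the following cycle of slot intervals, starting at $t_0$:

- $M$ idle intervals with $w=v=0$;
- one seed interval with $w=0$ and $v=b\sqrt r$;
- $n$ amplifying intervals with $w=\min\{|e|,\sqrt r\}$ and $v=Kw$.

We choose $n$ first and then a small $b$ with $b^2\le\ln2$. After that we choose $M$ and $\rho$ so that $\gamma''^2Mhb^2\ge2$ and $\rho(M+n+1)h\le b^2$.

Let $R$ be the value of $r$ at the end of the idle phase. In that phase $\ln r$ loses at most $b^2$, and $|e|$ cannot increase. So at its end $R\ge\frac12\gamma''^2Mh\,e^2$, which gives $|e|\le b\sqrt R$.

During the remaining $n+1$ intervals, as long as $R/2\le r\le2R$, we have $|e|\le C_nb\sqrt R$ and $|r-R|\le C_nb^2R$. Here $C_n$ is independent of $b$, $M$ and $\rho$. For small $b$ these bounds therefore hold throughout, and $w=|e|$ in the amplifying intervals.

Updates occur only at the ends of intervals, so (13) applies to each amplifying interval with $\zeta=|e|$. Each of them contributes a nonnegative amount to $\int(\gamma''^2e^2-v^2)\,dt$. The seed and the term $-\rho r$ together cost at most $(2+2h)b^2R$.

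*Step 3: growth.* Let $B$ be the event that the $n$ slots opening the amplifying intervals are all hit by attacks started after the seed interval began. Then $\mathbb P(B)\ge S_n$, and these events are independent across cycles.

On $B$, the first amplifying interval starts with $e^2\ge b^2h^2R/2$. By (13), the last one contributes at least $c_1q^{-n}b^2R$, where $c_1>0$ is independent of $n$ and $b$. Over one cycle, $\ln r$ thus increases by at least
$$-b^2+\ln\big(1-(2+2h)b^2+c_1q^{-n}b^2\mathbf 1_B\big).$$
For fixed $n$, the mean of this variable is at least $b^2(c_1S_nq^{-n}-3-2h)-O(b^4)$. By Proposition 1(a), it is positive for a suitable $n$ and small $b$.

Within a cycle, $r$ stays above a quarter of its starting value. The strong law and the observations after Lemma 2 complete the proof. ∎

Finally, call a strategy *$\Delta$-prompt* if there are no delays and every closed attack-free interval of length $\Delta$ contains an update. Transmitting in every slot of length $h\le\Delta$ is an example.

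**Theorem 5.** For all $\gamma$, $L$ and $\Delta>0$ there is $T_0$ with the following property. For every constant duration $T\ge T_0$ and every rate $\lambda>0$, the class $\mathcal P(\gamma,L)$ contains a time-invariant loop, with $N=1$ and $\mathcal E=\{0\}$, that is unstabilizable by $\Delta$-prompt strategies.

**Proof.** Put $\delta=\min\{1,\sqrt\lambda\}$, $z_0=(e^{\beta\Delta}-1)/\beta$ and $\bar t=2(z_0+1)$. Let $\varsigma(z)=\delta$ for $z\le\delta z_0$ and $\varsigma(z)=1$ for $z\ge\delta(z_0+1)$, and let $\varsigma$ be affine in between. Apply Lemma 3 with $\gamma'=\gamma/2$ and
$$Z=\frac{e^{\nu(T-\bar t-1)}-1}{2\nu},$$
where $T$ is so large that $Z\ge z_0+1$.

If $[t-\Delta,t]$ meets no attack, then $z$ was zero at some time in this interval. By (11), $z(t)\le\delta z_0$, so $\varsigma(z(t))=\delta$.

During an attack, (11) shows that $z$ reaches $\delta(z_0+1)$ within time $\bar t$. After that, $\dot z\ge\nu z+\frac12$ whenever $z\le Z$. So $z\ge Z$ during the last time unit of the attack.

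Let $A_1(t)$ and $A_2(t)$ be the events that an attack starts in $[t-T,t-T+1]$ and in $[t-T-\Delta,t]$, respectively. By (10),
$$\tfrac d{dt}\ln r\ge b^2\big(c_0Z^2\mathbf 1_{A_1(t)}-C_0\delta^2-C_0\mathbf 1_{A_2(t)}\big).$$
For large $t$ we have $\mathbb P(A_1)\ge\delta^2/2$ and $\mathbb P(A_2)\le(T+\Delta)\delta^2$. By ergodicity of the Poisson process, the time average of the right-hand side converges almost surely to at least
$$b^2\delta^2\big(\tfrac12c_0Z^2-C_0(1+T+\Delta)\big).$$
The expression in parentheses does not involve $\lambda$ and is positive for all large $T$. The third observation after Lemma 2 completes the proof. ∎

## IV. Examples

*Constant duration.* Here $\Lambda(\eta)=\lambda(e^{(\eta-\lambda)T}-1)/(\eta-\lambda)$. By Theorem 3, the acceptable durations end at
$$T_*=\frac{\ln(2\beta/\lambda)}{2\beta-\lambda},$$
which is read as $1/\lambda$ when $\lambda=2\beta$. For $\gamma=L=5$ this gives the following values.

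| Attack rate $\lambda$ | 10 | 1 | 0.1 | 0.01 |
|---|---|---|---|---|
| Critical duration $T_*$ | 0.069 | 0.158 | 0.266 | 0.380 |
| Jammed fraction $1-e^{-\lambda T_*}$ | 50% | 14.6% | 2.6% | 0.38% |

Since $T_*\to\infty$ as $\lambda\to0$, the interval $[T_0,T_*)$ is nonempty for rare attacks. For such durations, zero delays and short slots, transmitting in every slot destabilizes a loop in the class. On the same slots, the strategy (4), (5) stabilizes the whole class.

*Unbounded durations.* If $E[e^{\eta T}]<\infty$ for some $\eta>2\beta$, then (2) shows that all small attack rates are acceptable. If $E[e^{\eta T}]=\infty$ for some $\eta<2\beta$, then $\Lambda(\eta)>1$ and no positive rate is acceptable. This includes Pareto and log-normal durations, however small their mean.

*Pulses with stochastic delays.* For $T=0$, (3) gives $q_*=1-E[e^{-\lambda\tau}]$. Fix $\varepsilon>0$ and let $h$ be small. By Lemma 1 and Theorem 1, the class is stabilized if $E[e^{-\lambda\tau}]\ge(1+\varepsilon)2\beta h$. By Theorem 2, no slotted strategy stabilizes it if $E[e^{-\lambda\tau}]<1-e^{-2\beta h}$. So for the attack model of [1] on one-packet slotted networks, the two bounds agree to first order in $h$.

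## V. Conclusion

Under the emulation assumptions with one-packet networks, the acceptable Poisson DoS attacks are determined by comparing $2(\gamma+L)$ with the exponent $\eta_*$ of each network. Below this threshold, a local strategy stabilizes every loop in the class, for any number of networks and sufficiently small stochastic delays. Above it, some loop in the class defeats every strategy.

The thresholds are worst-case statements about the class, and a particular loop may tolerate more. The stabilizing strategy needs acknowledgements and the exact attack and delay distributions. Theorem 3 leaves the boundary case $2(\gamma+L)=\eta_*$ undecided. For protocols that update only part of the error, Theorem 1 gives a sufficient condition only.
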